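# The computable accuracy of Γ-robust Wardrop equilibria with ellipsoidal uncertainty sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study traffic equilibria in which every driver minimizes her worst-case route cost over a Γ-restricted, axis-parallel ellipsoid. Such equilibria always exist, but the underlying complementarity problem is not monotone once the size of the uncertainty depends on the flow. We determine, up to a constant factor, how accurately they can be computed.

Suppose that demands are fixed, that nominal arc costs and deviations are polynomials in the arc's own flow with nonnegative coefficients and degree at most $D$, and that the slope of each deviation is at most $\delta\le1$ times the nominal slope. Let $\varepsilon^*=\min\{\delta,D\delta^2\}$. We compute a flow in which every used route is within a factor $1+4\varepsilon^*$ of its best alternative. The running time is polynomial in the input length, $D$, and $1/\delta$, and routes are not enumerated. Conversely, for every fixed $\delta$, $D$, and $\Gamma$, reaching the factor $1+10^{-8}\varepsilon^*$ is PPAD-hard in networks with many origin-destination pairs. For affine costs, the computable accuracy is thus of order $\delta^2$.

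*Keywords:* robust optimization; complementarity problems; ellipsoidal uncertainty sets; traffic equilibrium problems; PPAD

## 1. Introduction

Traffic equilibria are among the main applications of complementarity problems (Facchinei and Pang, 2003), and their cost data are rarely known exactly. One robust approach is to minimize the worst-case complementarity gap. It was developed by Wu et al. (2011) and Xie and Shanbhag (2016) and carried over to Γ-robustness by Krebs and Schmidt (2020). Krebs et al. (2022) treat ellipsoidal uncertainty sets and apply their results to a traffic network with uncertain cost slopes. They find that exact robust solutions should not be expected and that the gap minimizers are hard to interpret. They therefore ask for a robustness concept whose solutions exist and have a clear meaning. The affinely adjustable solutions of Biefel et al. (2022) are one response, but these need not exist either.

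For traffic networks, there is a natural candidate: each driver takes a route of minimum worst-case cost. This is the robust Wardrop equilibrium of Ordóñez and Stier-Moses (2010), which follows the robust game theory of Aghassi and Bertsimas (2006). For an ellipsoid without a budget, it is the mean-standard deviation equilibrium of Nikolova and Stier-Moses (2014). It always exists, and its meaning is clear. The difficulty is computational. If the deviations do not depend on the flow, the equilibria minimize a convex function (Nikolova and Stier-Moses, 2014). With uncertain slopes, this structure is lost, and to our knowledge the complexity of this case has been open.

The closest complexity result concerns a different model. Klimm and Warode (2020) show PPAD-completeness for equilibria in which user classes have their own affine arc costs. In our model, all drivers face the same arc costs and the same uncertainty set, and the uncertainty may be arbitrarily small. On the positive side, a game whose costs are close to those of a potential game has approximate equilibria with an error proportional to the distance; see, for example, Candogan et al. (2013). Here, this principle gives an error of order $\delta$, which is the size of the very effect that one wants to model.

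Our contribution is the following. Under the assumptions stated in the abstract, we show that the computable accuracy has order $\min\{\delta,D\delta^2\}$.

- The algorithm rests on the fact that a correction of *second* order in $\delta$ makes the problem monotone. It covers both Γ-ellipsoids of Krebs et al. (2022), including the nonconvex one.
- The matching lower bound holds for every $\Gamma$. For $D=\delta=1$, it applies to the arc-cost model of their case study. For $\Gamma$ at least the number of arcs, it shows that mean-standard deviation equilibria with flow-dependent standard deviations are PPAD-hard to compute.

Section 2 defines the model and states the two main theorems. Section 3 derives the monotone counterpart and the algorithm, and Section 4 proves hardness. Section 5 compares the robustness concepts on a small network, and Section 6 lists open questions.

## 2. Problem statement

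Let $G=(N,A)$ be a directed graph and let $P$ be a set of origin-destination (OD) pairs. Each $p\in P$ has a rational demand $d_p>0$ and a nonempty set $\mathcal R(p)$ of routes, which consists of all simple paths from its origin to its destination. A *flow* is a vector $h\ge0$ with $\sum_{r\in\mathcal R(p)}h_r=d_p$ for all $p$. It induces the arc flows $f_a=\sum_{r\ni a}h_r$. Algorithms return a flow as a list of its used routes and their values.

In scenario $u$, arc $a$ costs $\mu_a(f_a)+u_a\sigma_a(f_a)$. We call $\mu_a$ the nominal cost and $\sigma_a$ the deviation. For an integer $\Gamma\ge1$, the uncertainty set $\mathcal U$ is one of
$$
\mathring{\mathcal U}^2_\Gamma=\{u:\|u\|_2\le1,\ |\{a:u_a\ne0\}|\le\Gamma\},\qquad
\mathcal U^2_\Gamma=\{u:\|u\|_2\le1,\ \|u\|_1\le\Gamma\}.
$$

**Assumption 1.** *The functions $\mu_a$ and $\sigma_a$ are polynomials of degree at most $D\ge1$ with nonnegative rational coefficients. For a given rational $\delta\in(0,1]$, we have $\sigma_a'\le\delta\mu_a'$ on $[0,\infty)$ for all $a\in A$.*

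The constant terms $\sigma_a(0)$ are not restricted. The case $D=1$ contains the cost model $(1+u_a)k_af_a+c_a$ of Krebs et al. (2022), and $D=4$ contains the usual BPR functions.

For a nonnegative vector $s$ indexed by some of the arcs, let $\|s\|_{\mathcal U}:=\max_{u\in\mathcal U}\sum_au_as_a$. This function is monotone and subadditive, and $\|s\|_\infty\le\|s\|_{\mathcal U}\le\|s\|_2$. The worst-case cost of a route and the cheapest such cost of an OD pair are
$$
T_r(f):=\sum_{a\in r}\mu_a(f_a)+\big\|(\sigma_a(f_a))_{a\in r}\big\|_{\mathcal U},\qquad
\tau_p(f):=\min_{r\in\mathcal R(p)}T_r(f).
$$
A *robust Wardrop equilibrium* is a flow with
$$
0\le h_r\perp T_r(f)-\tau_p(f)\ge0,\qquad r\in\mathcal R(p),\ p\in P. \tag{1}
$$
This is a variational inequality with a continuous map on a compact convex set, so it has a solution (Facchinei and Pang, 2003). We call a flow an *$\varepsilon$-equilibrium* if
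$$
h_r>0\ \Longrightarrow\ T_r(f)\le(1+\varepsilon)\,\tau_p(f),\qquad r\in\mathcal R(p),\ p\in P.
$$
Throughout the paper,
$$
\varepsilon^*:=\min\{\delta,D\delta^2\}.
$$

**Theorem 1.** *Suppose that Assumption 1 holds. For either uncertainty set and every $\Gamma$, a $4\varepsilon^*$-equilibrium can be computed in time polynomial in the input length, $D$, and $1/\delta$.*

**Theorem 2.** *Fix a rational $\delta\in(0,1]$, integers $D,\Gamma\ge1$, and either uncertainty set. For instances satisfying Assumption 1, computing a $10^{-8}\varepsilon^*$-equilibrium is PPAD-hard. This holds even if $G$ is acyclic and $\sigma_a=\delta(\mu_a-\mu_a(0))$ for every arc.*

The number of OD pairs is part of the input in both theorems.

## 3. A tractable monotone counterpart

We first remove the nonadditivity of the route costs by letting each driver choose a type. We then correct the resulting arc costs so that they become monotone. Finally, we solve the corrected problem. We may assume $\Gamma\le|A|$, and we write $F:=\sum_pd_p$.

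### 3.1. Additive costs via types

The following dualization is in the spirit of Bertsimas and Sim (2003) and Nikolova (2010); see also Kurtz (2018). For $\theta,\lambda\ge0$, define
$$
H_\lambda(s):=\max_{0\le v\le1}\Big(vs-\frac\lambda2v^2\Big),\qquad
\psi_{\theta,\lambda}(s):=\begin{cases}H_\lambda(s-\theta),&\mathcal U=\mathcal U^2_\Gamma,\\[2pt]
\max\{H_\lambda(s)-\theta,0\},&\mathcal U=\mathring{\mathcal U}^2_\Gamma.\end{cases}
$$
As a function of $s$, $\psi_{\theta,\lambda}$ is nonnegative, convex, nondecreasing, and 1-Lipschitz. It is nonincreasing in $\theta$ and in $\lambda$, and it can be evaluated exactly for rational arguments.

**Lemma 1.** *For every $s\ge0$,*
$$
\|s\|_{\mathcal U}=\min_{\theta,\lambda\ge0}\Big(\Gamma\theta+\frac\lambda2+\sum_a\psi_{\theta,\lambda}(s_a)\Big). \tag{2}
$$

*Proof.* For $\mathcal U^2_\Gamma$, the left-hand side is the maximum of $s^\top v$ over $0\le v\le1$ subject to $\sum_av_a\le\Gamma$ and $\frac12\sum_av_a^2\le\frac12$. Slater's condition holds. Dualizing the last two constraints gives (2).

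For $\mathring{\mathcal U}^2_\Gamma$, let $S$ index the $\Gamma$ largest entries of $s$, or all entries if there are fewer. Then $\|s\|_{\mathcal U}=\|s_S\|_2$. Dualizing the norm constraint shows that this equals $\min_{\lambda\ge0}\big(\lambda/2+\sum_{a\in S}H_\lambda(s_a)\big)$. As $H_\lambda$ is nondecreasing, the last sum consists of the largest values of $H_\lambda(s_a)$. It therefore equals $\min_{\theta\ge0}\big(\Gamma\theta+\sum_a\max\{H_\lambda(s_a)-\theta,0\}\big)$. □

Let $\zeta>0$ be a small rational number, which is fixed in Section 3.3. Consider the grid $\zeta(1+\varepsilon^*)^i$, $i=0,1,\dots$, up to its first value above $2\sum_a\sigma_a(F)$. A *type* is a triple $j=(p,\theta,\lambda)$ with $p\in P$ and with $\theta,\lambda$ on this grid. Let $J_p$ be the set of types of $p$, and put
$$
\kappa_j:=\Gamma\theta+\lambda/2,\qquad \varphi_{a,j}:=\psi_{\theta,\lambda}\circ\sigma_a .
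$$
A minimizer in (2) satisfies $\Gamma\theta+\lambda/2\le\|s\|_{\mathcal U}$. Rounding it up to the grid does not increase the terms $\psi_{\theta,\lambda}(s_a)$. Hence, for $r\in\mathcal R(p)$, $0\le f_a\le F$, and $s=(\sigma_a(f_a))_{a\in r}$,
$$
\|s\|_{\mathcal U}\le\min_{j\in J_p}\Big(\kappa_j+\sum_{a\in r}\varphi_{a,j}(f_a)\Big)\le(1+\varepsilon^*)\|s\|_{\mathcal U}+2|A|\zeta. \tag{3}
$$

### 3.2. Monotone arc costs

We now fix an arc and drop its index. Let $x_j\ge0$ be the flow of type $j$ on this arc, and let $f=\sum_jx_j$. Type $j$ pays $\mu(f)+\varphi_j(f)$. Each $\varphi_j$ is convex, and Assumption 1 gives
$$
0\le\varphi_j(t')-\varphi_j(t)\le\delta\big(\mu(t')-\mu(t)\big),\qquad 0\le t\le t'. \tag{4}
$$

These costs are in general not monotone in $x$. Suppose, for instance, that two types pay $f$ and $(1+\delta)f$. In a direction $\dot x$, the relevant quadratic form is $\dot f^2+\delta\dot f\dot x_2$, which is indefinite. However, charging the second type an additional $\delta^2x_2$ adds $\delta^2\dot x_2^2$ and makes the form nonnegative. The next lemma extends this correction to any number of types with nonlinear, nonsmooth costs. Its error does not depend on the number of types.

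**Lemma 2.** *There is a map $\tilde c=(\tilde c_j)_j$ on $\{x\ge0:\sum_jx_j\le F\}$ with the following properties.*

*(a) It is monotone, that is, $(x-x')^\top(\tilde c(x)-\tilde c(x'))\ge0$.*

*(b) For all $j$, we have $0\le\tilde c_j(x)-\mu(f)-\varphi_j(f)\le3\varepsilon^*\mu(f)+\zeta$.*

*(c) It can be evaluated in time polynomial in $D$, $1/\delta$, and the encoding lengths of the data, $\zeta$, and $x$. It has a Lipschitz constant of polynomial encoding length.*

*Proof.* If $D\delta>1/3$ or if $\mu$ is constant, set
$$
\tilde c_j(x):=\mu(f)+\varphi_j(0)+\delta\big(\mu(f)-\mu(0)\big).
$$
This map is the gradient of a convex function, so (a) holds. By (4), the difference in (b) lies between $0$ and $\delta(\mu(f)-\mu(0))$. This proves (b), because $D\delta>1/3$ implies $\delta\le3\varepsilon^*$. Property (c) is clear.

From now on, let $D\delta\le1/3$ and let $\mu$ be nonconstant. Then $\varepsilon^*=D\delta^2$, and
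$$
(1+\delta)^{2D}\le e^{2D\delta}\le1+3D\delta\le2. \tag{5}
$$
Choose a rational $t_0\in(0,F]$ of polynomial encoding length with $\mu(t_0)-\mu(0)\le\zeta$. Let $t_l:=(1+\delta)^lt_0$ for $l=0,\dots,L$, where $L$ is minimal with $t_L\ge(1+\delta)F$. For $0\le l<L$, define
$$
k_l:=\frac{\mu(t_{l+1})-\mu(t_l)}{t_{l+1}-t_l}>0,\qquad
\beta_{j,l}:=\frac{\varphi_j(t_{l+1})-\varphi_j(t_l)}{t_{l+1}-t_l},\qquad
g_l(x):=\frac1{k_l}\sum_j\beta_{j,l}x_j .
$$
By (4), $0\le\beta_{j,l}\le\delta k_l$. Thus, $0\le g_l(x)\le\delta f$. With $\operatorname{clip}_l(s):=\min\{\max\{s-t_l,0\},\,t_{l+1}-t_l\}$, we set
$$
\tilde c_j(x):=\mu(f)+\varphi_j(t_0)+\sum_{l=0}^{L-1}\beta_{j,l}\operatorname{clip}_l\big(f+g_l(x)\big). \tag{6}
$$
Property (c) follows from this formula, since $L=O(1+\delta^{-1}\log(2F/t_0))$.

To prove (a), move along a line segment with direction $\dot x$, and write $\dot f=\sum_j\dot x_j$ and $\dot g_l=g_l(\dot x)$. Call $l$ *active* at $x$ if $t_l<f+g_l(x)<t_{l+1}$. The function $\dot x^\top\tilde c$ is Lipschitz continuous along the segment. Almost everywhere, its derivative is
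$$
\mu'(f)\dot f^2+\sum_{l\text{ active}}k_l\,\dot g_l(\dot f+\dot g_l)\ \ge\ \Big(\mu'(f)-\frac14\sum_{l\text{ active}}k_l\Big)\dot f^2. \tag{7}
$$
If $l$ is active, then $f/(1+\delta)<t_l<(1+\delta)f$. At most two grid points lie in this open interval. For each of them, the convexity of $\mu$, the nonnegativity of its coefficients, and (5) give
$$
k_l\le\mu'(t_{l+1})\le\mu'\big((1+\delta)^2f\big)\le(1+\delta)^{2D}\mu'(f)\le2\mu'(f).
$$
So the right-hand side of (7) is nonnegative. Integrating along the segment proves (a).

To prove (b), let $\hat\varphi_j(s):=\varphi_j(t_0)+\sum_l\beta_{j,l}\operatorname{clip}_l(s)$. This function is constant on $[0,t_0]$ and interpolates $\varphi_j$ linearly on $[t_0,t_L]$. Since $\varphi_j$ is convex and nondecreasing,
$$
\varphi_j(s)\le\hat\varphi_j(s)\le\varphi_j\big(\max\{t_0,(1+\delta)s\}\big),\qquad 0\le s\le t_L .
$$
Together with $0\le g_l(x)\le\delta f$, this yields
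$$
\varphi_j(f)\le\hat\varphi_j(f)\le\tilde c_j(x)-\mu(f)\le\hat\varphi_j\big((1+\delta)f\big)\le\varphi_j\big(\max\{t_0,(1+\delta)^2f\}\big).
$$
If the maximum is $t_0$, the last term exceeds $\varphi_j(f)$ by at most $\zeta$, due to (4). Otherwise, (4) and (5) bound the excess by
$$
\delta\big((1+\delta)^{2D}-1\big)\mu(f)\le3D\delta^2\mu(f). \qquad\square
$$

### 3.3. The algorithm

Monotone variational inequalities can be solved by the ellipsoid method (Lüthi, 1985; Nemirovski et al., 2010). We recall the argument in the form that we need.

**Lemma 3.** *Let $\mathcal X$ be a nonempty polytope given by rational linear constraints. Let $\Psi$ be a monotone map on $\mathcal X$ that is computable in polynomial time and has a given Lipschitz constant. For rational $\gamma>0$, a point $x\in\mathcal X$ with $\Psi(x)^\top(x-y)\le\gamma$ for all $y\in\mathcal X$ can be computed in time polynomial in the encoding lengths of $\mathcal X$, $\gamma$, and the Lipschitz constant.*

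*Proof.* Let $\gamma'>0$. Run the central-cut ellipsoid method (Grötschel et al., 1988) in the affine hull of $\mathcal X$. At a center outside $\mathcal X$, cut with a violated constraint. At a center $x^i\in\mathcal X$, retain the half-space $\Psi(x^i)^\top(x^i-y)\ge0$. If this inequality is trivial on the affine hull, then $x^i$ is an exact solution and we stop.

Choose $\eta\in(0,1]$ so small that $\eta\,|\Psi(x)^\top(y-y')|\le\gamma'$ for all $x,y,y'\in\mathcal X$. Stop once the ellipsoid has smaller volume than $\eta\mathcal X$. Then no $y\in\mathcal X$ satisfies $\Psi(x^i)^\top(x^i-y)>\gamma'$ for all $i$, since otherwise $y+\eta(\mathcal X-y)$ would have survived all cuts. By linear programming duality, we can compute convex weights $\omega_i$ with
$$
\sum_i\omega_i\Psi(x^i)^\top(x^i-y)\le\gamma'\qquad\text{for all }y\in\mathcal X .
$$
By monotonicity, $x=\sum_i\omega_ix^i$ satisfies $\Psi(y)^\top(x-y)\le\gamma'$ for all $y\in\mathcal X$.

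Apply this to $x+s(y-x)$ with $s\in(0,1]$. We obtain $\Psi(x)^\top(x-y)\le\gamma'/s+sK$, where $K\ge1$ bounds the Lipschitz constant times the squared diameter of $\mathcal X$. It suffices to take $s=\min\{1,\gamma/(2K)\}$ and $\gamma'=s\gamma/2$. □

*Proof of Theorem 1.* Suppose that an OD pair has a route on which all $\mu_a$ and $\sigma_a$ vanish identically. We send its demand along this route, which changes no cost, and discard the pair.

For each remaining pair $p$, the arcs with $\mu_a+\sigma_a\not\equiv0$ meet every route. In any flow, one of these arcs carries at least $d_p/|A|$ units of $p$. Hence, some used route of $p$ costs at least
$$
T_{\min}:=c_{\min}\min\{1,\min_pd_p/|A|\}^D,
$$
where $c_{\min}$ is the smallest positive coefficient of the cost data. We set $\zeta:=\varepsilon^*T_{\min}/(80|A|)$. The number of types is then polynomial.

Let $\mathcal X$ be the polytope of nonnegative vectors $((x_{a,j}),(z_j))$ with the following properties. For $j\in J_p$, the vector $(x_{a,j})_a$ is an arc flow of value $z_j$ from the origin to the destination of $p$. Moreover,
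$$
\sum_{j\in J_p}z_j=d_p,\qquad\sum_{j\in J_p}x_{a,j}\le d_p,\qquad a\in A,\ p\in P .
$$
Let $\Psi$ have the entry $\tilde c_{a,j}+\zeta$ for $x_{a,j}$ and the entry $\kappa_j$ for $z_j$. By Lemma 2, $\Psi$ is monotone. We apply Lemma 3 with
$$
\gamma:=\frac{\zeta^2}{1+\Lambda},\qquad\Lambda:=\sum_a\big(\mu_a'(F)+\sigma_a'(F)\big),
$$
and denote the total arc flows of the resulting point by $f$.

At this point, define the length of $(r,j)\in\mathcal R(p)\times J_p$ by
$$
\ell(r,j):=\kappa_j+\sum_{a\in r}(\tilde c_{a,j}+\zeta).
$$
Let $\ell_p$ be the minimum length for $p$. A minimizing pair can be found by one shortest-path computation per type. By (3) and Lemma 2(b),
$$
T_r(f)\le\min_{j\in J_p}\ell(r,j)\le(1+3\varepsilon^*)T_r(f)+4|A|\zeta. \tag{8}
$$

Decompose the flow of each type into polynomially many routes and cycles. In Lemma 3, choose $y$ as the point that puts each demand on a pair of minimum length. Every cycle has length at least $\zeta$. It follows that the total flow on cycles and on pairs with $\ell(r,j)>\ell_p+\zeta$ is at most $\gamma/\zeta$. We delete the cycles, move the flow of these pairs to pairs of minimum length, and forget the types. This gives a flow $h'$ with $|f'_a-f_a|\le\gamma/\zeta$ for all $a$. Therefore, $|T_r(f')-T_r(f)|\le\zeta$ for every route.

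Let $r\in\mathcal R(p)$ be used by $h'$ and let $r'\in\mathcal R(p)$ be arbitrary. Using (8) twice, we get
$$
T_r(f')\le\ell_p+2\zeta\le(1+3\varepsilon^*)T_{r'}(f)+(4|A|+2)\zeta\le(1+3\varepsilon^*)T_{r'}(f')+10|A|\zeta .
$$
Thus,
$$
T_r(f')\le(1+3\varepsilon^*)\tau_p(f')+\varepsilon^*T_{\min}/8 .
$$
Applying this to a used route of cost at least $T_{\min}$ gives $\tau_p(f')\ge T_{\min}/8$. Hence, $T_r(f')\le(1+4\varepsilon^*)\tau_p(f')$ for every used route. □

**Remark 1.** The proof of Theorem 1 also applies to the budgeted box $\{u:\|u\|_\infty\le1,\ \|u\|_1\le\Gamma\}$. One uses $\psi_\theta(s)=\max\{s-\theta,0\}$ and omits $\lambda$.

## 4. Hardness of higher accuracy

We reduce from the problem Pure-Circuit of Deligkas et al. (2024). An instance consists of a set of nodes and a set of gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to assign a value in $\{0,1,\bot\}$ to every node such that the following holds.

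- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal the input.

**Theorem 3** (Deligkas et al., 2024)**.** *Pure-Circuit is PPAD-complete.*

We may assume that each node is an input of at most one gate. Indeed, a node can be replicated by a tree of PURIFY gates. This copies the values $0$ and $1$ faithfully, and no gate condition depends on an input being $\bot$.

We replace the gates by *wires* $uv$, each with a threshold $t_{uv}\in\{1/3,2/3\}$.

- A NOR gate gives one wire from each input to its output, with threshold $1/3$.
- A PURIFY gate with input $u$ and outputs $v,w$ gives two new nodes $v',w'$ and the wires $uv'$, $v'v$, $uw'$, and $w'w$. We set $t_{uw'}=2/3$, and the other three thresholds are $1/3$.

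There are no loops, and each node has at most two incoming and at most two outgoing wires.

### 4.1. The network

We describe the idea for $D=1$. At each node, two OD pairs share two congested arcs. One pair feels the uncertainty of the first arc in full. For the other pair, this uncertainty is largely hidden by a bigger deviation elsewhere on its route. An extra load of order $\delta$ on the first arc then separates their preferences by an amount of order $\delta^2$. In response, the two pairs exchange a whole unit of flow. This exchange is strong enough to control an extra load of order $\delta$ at the next node.

We use the constants
$$
n:=\Big\lceil\frac{1920}\delta\Big\rceil,\quad
\xi:=\min\Big\{\frac1{12n},\frac1{30D}\Big\},\quad
\chi:=D\xi,\quad k:=30\chi\le1,\quad E:=\frac{\delta\chi}{100},
$$
and the function $Q(f):=2(f/2)^D$. For every node $v$, we create the following vertex-disjoint arcs.

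| Arc | Nominal cost | Deviation |
|---|---|---|
| $L_v$ | $Q(f)$ | $\delta Q(f)$ |
| $R_v$ | $Q(f)$ | $0$ |
| $Z_v$ | $3.3f$ | $3.3\,\delta f$ |
| $W_{v,1},\dots,W_{v,n}$ | $kf$ | $0$ |

All other arcs are *connectors*. They have no deviation and a constant cost, which is zero unless stated otherwise. For $i<n$, a connector of cost $1/n$ leads from the head of $W_{v,i}$ to the tail of $W_{v,i+1}$.

For $s\ge0$, let
$$
\nu(s):=\|(9.9\,\delta,\ \delta s)\|_{\mathcal U}-9.9\,\delta .
$$
On two coordinates, $\|\cdot\|_{\mathcal U}$ is the maximum norm if $\Gamma=1$ and the Euclidean norm if $\Gamma\ge2$. In both cases, $\nu$ is nondecreasing and $\delta$-Lipschitz, and it is $(\delta/2)$-Lipschitz on $[0,5]$. The value $\nu(2)$ is $0$ or $\delta/5$.

There are three kinds of OD pairs. Each pair has its own new origin and destination, and we add the connectors needed for the routes listed below.

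- The *balancer* of $v$ has demand $3$. Its left route traverses $Z_v$ and $L_v$. Its right route traverses $Z_v$, a connector of cost $\nu(2)$, and $R_v$.
- The *sensor* of $v$ has demand $1$. Its left route traverses $L_v$. For $i=1,\dots,n$, its $i$th right route traverses $W_{v,i}$, a connector of cost $2\delta+\delta\chi/32$, and $R_v$.
- The *messenger* of a wire $uv$ has demand $\xi$. Its main route traverses $W_{u,1},\dots,W_{u,n}$ and then $L_v$. Its bypass is a single connector of cost $(n-1)/n+2(1+\delta)+t_{uv}k$.

The graph is acyclic and satisfies Assumption 1. The head of $L_v$ leads only to the destinations of the balancer and the sensor of $v$ and of the messengers into $v$. The head of $R_v$ leads only to the first two of these. Hence, the listed routes are the only ones, with one exception: a sensor may traverse several consecutive arcs $W_{v,i}$ before $R_v$.

For a given flow, let $y_v\in[0,2\xi]$ be the total messenger flow on $L_v$. Let $z_v\in[0,1]$ be the flow on the sensor's left route. Then
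$$
f_{Z_v}=3,\qquad f_{L_v}+f_{R_v}=4+y_v. \tag{9}
$$
One of $L_v$ and $R_v$ therefore has nominal cost at most
$$
Q(2+\xi)\le2e^{\chi/2}\le2+2\chi<3 .
$$
It follows that the cheapest route costs at most $26$ for a balancer and at most $8$ for a sensor. A bypass costs at most $6$. Consequently, every $\varepsilon$-equilibrium with $\varepsilon\le E/26$ satisfies
$$
h_r>0\ \Longrightarrow\ T_r(f)\le\tau_p(f)+E,\qquad r\in\mathcal R(p),\ p\in P. \tag{10}
$$

### 4.2. Decoding an approximate equilibrium

In the next three lemmas, we fix a flow that satisfies (10), and we write
$$
\alpha_v:=Q(f_{L_v})-2,\qquad\beta_v:=Q(f_{R_v})-2 .
$$

**Lemma 4.** *For every node $v$, there is a $\varrho_v\in[0,\delta/2]$ with*
$$
|(1+\varrho_v)\alpha_v-\beta_v|\le E. \tag{11}
$$
*Moreover, $|\alpha_v|\le2\chi+E$. If $y_v=0$, then $\alpha_v\le E$. If $y_v\ge\xi$, then $\alpha_v\ge\chi/4-E$.*

*Proof.* We omit the index $v$. The cost of the balancer's left route minus that of its right route is
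$$
\alpha+\nu(2+\alpha)-\nu(2)-\beta=(1+\varrho)\alpha-\beta
$$
for some $\varrho\in[0,\delta]$.

If the balancer uses only its left route, then $f_L\ge3$ and $f_R\le1$, so this difference is at least $2$. If it uses only its right route, then $f_R\ge3$ and $f_L\le2$, so the difference is at most $-1$. Both cases contradict (10). Thus, both routes are used, which gives (11).

Let $\pi:=Q(2+y/2)-2$. Since $Q$ is convex with $Q'(2)=D$, we have $Dy/2\le\pi\le2\chi$, and $\pi=0$ if $y=0$. By (9), $\pi$ lies between $\alpha$ and $\beta$.

If $\alpha>\pi$, then (11) gives $\alpha\le(1+\varrho)\alpha\le\beta+E\le\pi+E$. If $\alpha<\pi$, it gives $(1+\varrho)\alpha\ge\beta-E\ge\pi-E$. In all cases,
$$
\pi/2-E\le\alpha\le\pi+E .
$$
This proves the bounds on $\alpha$. In particular, $2+\alpha\le5$, so we can take $\varrho\le\delta/2$. □

**Lemma 5.** *Every route used by a sensor contains at most one arc $W_{v,i}$. If $y_v=0$, then $z_v=1$. If $y_v\ge\xi$, then $z_v=0$.*

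*Proof.* A sensor route with several arcs $W_{v,i}$ costs at least $1/n$ more than the right route through the first of them. As $E\le\delta/3000<1/n$, it is not used.

Let $w_i$ be the cost of $W_{v,i}$. The sensor puts at most one unit in total on these $n$ arcs, and messengers add at most $2\xi\le1/n$ to each. Hence,
$$
\min_iw_i\le2k/n\le\delta\chi/32 .
$$
The cost of the sensor's left route minus that of its $i$th right route is
$$
\Delta_i=\big[(1+\varrho_v)\alpha_v-\beta_v\big]+(\delta-\varrho_v)\alpha_v-\frac{\delta\chi}{32}-w_i .
$$

If $y_v=0$, Lemma 4 gives $\Delta_i\le2E-\delta\chi/32<-E$ for every $i$. So no right route is used.

If $y_v\ge\xi$, we choose $i$ with minimum $w_i$. Lemma 4 then gives
$$
\Delta_i\ge-E+\frac\delta2\Big(\frac\chi4-E\Big)-\frac{\delta\chi}{16}\ge\frac{\delta\chi}{16}-\frac32E>E .
$$
So the left route is not used. □

We call a messenger *on* if it uses only its main route and *off* if it uses only its bypass. Let $S_u$ be the total cost of $W_{u,1},\dots,W_{u,n}$.

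**Lemma 6.** *The messenger of $uv$ is on if $S_u\le(t_{uv}-1/6)k$, and it is off if $S_u\ge(t_{uv}+1/6)k$. In particular, it is on if $z_u=1$ and off if $z_u=0$.*

*Proof.* The cost of the main route minus that of the bypass is $S_u-t_{uv}k+(1+\delta)\alpha_v$. By Lemma 4,
$$
(1+\delta)|\alpha_v|+E\le4\chi+3E<5\chi=k/6 .
$$
Together with (10), this proves the first claim. By Lemma 5 and $2n\xi\le1/6$, we have
$$
k(1-z_u)\le S_u\le k(1-z_u)+k/6 ,
$$
which proves the second claim. □

*Proof of Theorem 2.* Given a flow that satisfies (10), assign the value $z_v$ to node $v$ if $z_v\in\{0,1\}$, and assign $\bot$ otherwise. By Lemmas 5 and 6, a node has value $1$ if all its predecessors have value $0$. It has value $0$ if some predecessor has value $1$. Thus, all NOR gates are satisfied, and a node with a single incoming wire negates the values $0$ and $1$.

Consider a PURIFY gate with input $u$ and outputs $v,w$. If $u$ has a value in $\{0,1\}$, two negations copy it to both outputs. For arbitrary $u$, we distinguish two cases.

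- If $S_u\le k/2$, the messenger of $uw'$ is on. Then $z_{w'}=0$ and $z_w=1$.
- If $S_u\ge k/2$, the messenger of $uv'$ is off. Then $z_{v'}=1$ and $z_v=0$.

So the assignment solves Pure-Circuit. The network has polynomial size, and $n\le1921/\delta$ gives
$$
\frac E{26}=\frac{\delta\chi}{2600}\ge\frac{\varepsilon^*}{2600\cdot12\cdot1921}>1.6\cdot10^{-8}\varepsilon^* .
$$
Computing a $1.6\cdot10^{-8}\varepsilon^*$-equilibrium of this network is therefore PPAD-hard.

It remains to make the arcs $R_v$ and $W_{v,i}$ uncertain as well. We replace each of them by a path of $m$ arcs with nominal cost $\mu_a/m$ and deviation $\delta\mu_a/m$. Afterward, all arcs satisfy $\sigma_a=\delta(\mu_a-\mu_a(0))$. Since $\|\cdot\|_{\mathcal U}$ is monotone, subadditive, and at most $\|\cdot\|_2$, the new route costs $T'_r$ satisfy
$$
T_r\le T'_r\le(1+\delta/\sqrt m)\,T_r .
$$
Choose the constant $m$ such that $\delta/\sqrt m\le0.5\cdot10^{-8}\varepsilon^*$. Then every $10^{-8}\varepsilon^*$-equilibrium of the new network is a $1.6\cdot10^{-8}\varepsilon^*$-equilibrium of the old one. □

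The reduction also applies to the gap function of (1),
$$
g(h):=\sum_{p\in P}\sum_{r\in\mathcal R(p)}h_r\big(T_r(f)-\tau_p(f)\big).
$$
The flow of Theorem 1 satisfies $g(h)\le4\varepsilon^*\sum_pd_p\tau_p(f)$. The next corollary shows that this relative gap admits no fully polynomial approximation scheme.

**Corollary 1.** *Fix $\delta$, $D$, $\Gamma$, and either uncertainty set. Unless all problems in PPAD can be solved in polynomial time, no algorithm finds a flow with $g(h)\le\eta\sum_pd_p\tau_p(f)$ for all instances satisfying Assumption 1 in time polynomial in the input length and $1/\eta$.*

*Proof.* In the network of Section 4.1, arc flows and route lengths are bounded by constants. So each $T_r$ is Lipschitz continuous in $\|f\|_\infty$ with a constant $C$ that does not depend on the circuit. As $\tau_p\le26$, an inverse polynomial $\eta$ ensures $g(h)\le E^2/(8C)$.

Move all flow on routes with $T_r>\tau_p+E/2$ to cheapest routes. This moves at most $2g(h)/E$ units and changes each route cost by at most $E/4$. The resulting flow satisfies (10) and thus yields a solution of Pure-Circuit. □

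## 5. Case study: Two parallel arcs

We show that neither the nominal equilibrium nor the minimizer of the worst-case gap reaches the accuracy of Theorem 1. One unit of demand chooses between an arc of cost $(1+\delta u)f$, $u\in[-1,1]$, and an arc of constant cost $1/2$. Let $\delta\le1/10$, and let $f\in[0,1]$ be the flow on the uncertain arc.

The counterpart of Krebs et al. (2022) minimizes the worst-case total cost minus the best-case cost of a cheapest route. Here, its objective is
$$
(1+\delta)f^2+\frac{1-f}2-\min\Big\{(1-\delta)f,\frac12\Big\}.
$$
Let $\bar f:=1/(2(1-\delta))$. For $f<\bar f$, the derivative is $2(1+\delta)f-3/2+\delta<0$. For $f>\bar f$, it is $2(1+\delta)f-1/2>0$. So $\bar f$ is the minimizer, and we obtain the following comparison.

| Solution | Flow on the uncertain arc | Smallest $\varepsilon$ for which it is an $\varepsilon$-equilibrium |
|---|---|---|
| Robust Wardrop equilibrium | $1/(2(1+\delta))$ | $0$ |
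| Nominal equilibrium | $1/2$ | $\delta$ |
| Minimizer of the worst-case gap | $1/(2(1-\delta))$ | $2\delta/(1-\delta)$ |

Cautious drivers leave the uncertain arc. The gap minimizer sends more flow onto it, because this raises the best-case cost, an incentive that Krebs et al. (2022) also observed in their computations. Both alternatives have an error of order $\delta$, whereas Theorem 1 guarantees $4\delta^2$ on every network with affine costs.

## 6. Conclusion

Robust Wardrop equilibria with Γ-restricted ellipsoidal uncertainty sets always exist and have a direct interpretation. For fixed demands and under Assumption 1, they can be computed in polynomial time to an accuracy of order $\min\{\delta,D\delta^2\}$. Improving this by more than a constant factor is PPAD-hard. For affine costs, the first-order effect of the uncertainty on the equilibrium conditions is thus tractable, and the second-order effect is not.

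Several questions remain open. We did not optimize the constants $4$ and $10^{-8}$, and we do not know the exact threshold. Our reduction uses many OD pairs, so the case of a single pair is unresolved. For the relative gap, Corollary 1 does not exclude a polynomial algorithm for each fixed accuracy. Finally, we solved the monotone counterpart by the ellipsoid method, and its performance with practical algorithms remains to be tested.
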